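# Patient RL: Reinforcement Learning for ω-Regular Objectives with Few Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of an ω-regular objective, such as a formula of Linear Temporal Logic, in an unknown finite Markov Decision Process (MDP). The learner is charged for episodes rather than steps. Suppose the MDP has $m$ state-action pairs, $\Gamma$ possible transitions, smallest positive transition probability $p_{\min}$, and optimal satisfaction probability $p^*$. We give a learner that knows none of these quantities and has regret $\tilde O(\sqrt{p^*mK}+\Gamma)+\alpha(1/p_{\min})$ over $K$ episodes. Here $\alpha$ is any unbounded nondecreasing function chosen in advance, and the hidden logarithms involve only $K$. The same learner satisfies the objective with probability one after $\tilde O(\Gamma/p^*)+\alpha(1/p_{\min})$ restarts in expectation. The rates $\sqrt{mK}$ and $\Gamma/p^*$ are optimal, and $\alpha$ cannot be replaced by a constant.

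**Keywords:** Reinforcement Learning, Temporal Logic, Regret, Restart Strategies

## 1. Introduction

Many tasks given to an autonomous system have no natural end. A robot should keep returning to its charger, and a server should eventually answer every request. Linear Temporal Logic (LTL) and ω-regular languages express such requirements, and they have become standard task specifications in Reinforcement Learning (RL). On a physical system, letting the agent run is often cheap. The expensive event is the restart that follows a mistake the agent cannot undo.

When cost is counted in steps, LTL objectives that cannot be decided within a bounded horizon are not PAC-learnable (Yang et al., 2022; see also Alur et al., 2022). No finite experiment separates an impossible transition from a very rare one. Finite-sample guarantees therefore depend on $p_{\min}$ (Ashok et al., 2019; Akshay et al., 2026), a recurrence time (Perez et al., 2024), or an expected distance to the target (Svoboda et al., 2024). Without knowledge of such a parameter, optimal policies can be learned in the limit (Le et al., 2024; Palasamudram et al., 2026).

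Two lines of work count episodes instead, and they are the closest to ours. Firstly, Majumdar et al. (2025) prove sublinear regret for LTL. Their algorithm takes $p_{\min}$ as input, and the coefficient of $\sqrt K$ in their bound depends on it through hitting times. Secondly, Esparza et al. (2021) and Esparza and Grande (2023) restart an unknown system until its final run satisfies the objective almost surely. They treat Markov chains, where there are no actions to learn. Turning an MDP into a chain by acting at random can make the satisfaction probability exponentially small, or zero. These results leave open whether the number of episodes needed to learn an ω-regular objective is governed by the size of the MDP or by its time scales.

In this work we show that it is governed by the size. One learner achieves

$$
\text{regret}\ \le\ C\sqrt{p^*mK\log^3K}+C\,\Gamma\log^4K+\alpha(1/p_{\min}),
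$$

$$
\mathbb E[\text{restarts}]\ \le\ C\,\frac{\Gamma}{p^*}\log^3\frac{2\Gamma}{p^*}+\alpha(1/p_{\min}),
$$

where $C$ is an absolute constant. The function $\alpha$ may grow as slowly as we like, and it disappears if a lower bound on $p_{\min}$ is given. For comparison, consider finite-horizon problems with $S$ states and $A$ actions. The bound $\tilde O(\sqrt{SAK}+S^2A)$ of Zhang et al. (2021) contains logarithms of the horizon, and Zhang et al. (2022) remove them at the price of a bound $\tilde O(\sqrt{S^9A^3K})$. In our problem $m\le SA$ and $\Gamma\le S^2A$, and no horizon enters.

The proof rests on one quantity, the probability that an action cannot be undone. It controls both the value that one play can lose and the number of plays in an episode (Section 2). We build optimistic value functions to which this applies (Section 3) and derive the two guarantees (Section 4). Section 5 gives lower bounds and Section 6 concludes.

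Several ingredients come from earlier work. We use optimistic planning over confidence sets (Jaksch et al., 2010), testing a model against past value functions (Ayoub et al., 2020), and variance recursions (Azar et al., 2017). We also use the bounded total decrease of monotone estimates (Efroni et al., 2019) and the comparison of sample counts with maximal visit counts (Li et al., 2021; Zhang et al., 2022). Ending an episode at a state that a monotone estimate marks as hopeless appears in Castellano et al. (2020). Handling an unknown $p_{\min}$ by an increasing patience schedule follows Esparza et al. (2021).

## 2. Irreversible actions

Let an MDP have a finite state space $\mathcal S$, an initial state $s_0$, and a finite nonempty set of actions at each state. A *pair* $x=(s,a)$ has successor distribution $P_x$, whose support has size $\Gamma_x$. There are $n$ states, $m$ pairs and $\Gamma=\sum_x\Gamma_x$ transitions, so $n\le m\le\Gamma\le nm$. We write $q\cdot f$ for the mean of a function $f$ under a distribution $q$, and $\lesssim$ for inequality up to an absolute constant.

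The objective is a family $\mathcal W$ of subsets of $\mathcal S$. An infinite run *wins* if the set of states it visits infinitely often belongs to $\mathcal W$. Every ω-regular objective has this form after taking the product with a deterministic Muller automaton, in which case $n,m,\Gamma$ refer to the product. The learner sees the current state and its available actions. It can test whether a set of visited states belongs to $\mathcal W$, and it knows nothing else.

Policies may be randomized and history-dependent. Let $J(\sigma)$ be the probability that policy $\sigma$ wins from $s_0$, and assume $p^*:=\sup_\sigma J(\sigma)>0$. We also assume that no transition enters $s_0$. The learner can arrange this by treating the first state of each run as a separate copy, which at most doubles $n,m,\Gamma$.

We consider two protocols. In the *episodic protocol*, the learner selects a policy $\sigma_k$ before episode $k$. It runs this policy from $s_0$ until an almost surely finite stopping time of its choice. Its regret is

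$$
\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(p^*-J(\sigma_k)\big).
$$

In the *restart protocol*, there is a single interaction, during which the learner may return to $s_0$ at any time. It *enforces* the objective if, almost surely, it restarts finitely often and the run after the last restart wins.

An *end component* is a nonempty set of pairs whose successors all lie among its states and whose transition graph is strongly connected. It is *accepting* if its set of states belongs to $\mathcal W$. We use two standard facts about finite MDPs (Baier and Katoen, 2008, Section 10.6).

- Under any policy, the pairs played infinitely often almost surely form an end component.
- The maximal probability of reaching a set $G$ is the least $[0,1]$-valued function $V$ that equals one on $G$ and satisfies $V(s)\ge P_x\cdot V$ for every $x=(s,a)$. One deterministic memoryless policy attains it from every state.

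Call $V:\mathcal S\to[0,1]$ *superharmonic* if $V(s)\ge P_x\cdot V$ for every $x=(s,a)$. Let $V^*$ be the least superharmonic function that equals one on all accepting end components. The two facts give $V^*(s_0)\ge p^*$.

Let $h_s(z)$ be the maximal probability of reaching $s$ from $z$, with $h_s(s)=1$. The *irreversibility* of $x=(s,a)$ is

$$
\kappa_x=1-P_x\cdot h_s .
$$

**Lemma 1 (Irreversibility bound).** *Let $x=(s,a)$.*

*(a) If $\kappa_x>0$, then under any policy a run plays $x$ at most $1/\kappa_x$ times in expectation.*

*(b) Every superharmonic $V$ satisfies $\sum_zP_x(z)\,|V(z)-V(s)|\le2\kappa_x$.*

*Proof.* Whenever $x$ is played, the conditional probability of returning to $s$ is at most $1-\kappa_x$. This proves (a).

For (b), the value of $V$ along a run is a nonnegative supermartingale under every policy. Stopping it at $s$ gives $V(z)\ge h_s(z)V(s)$, and hence $V(s)-V(z)\le1-h_s(z)$. The expected decrease of $V$ under $P_x$ is therefore at most $\kappa_x$. By superharmonicity, the expected increase is no larger than the expected decrease. ∎

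**Remark 2 (Why time scales disappear).** By (b), the first $1/\kappa_x$ plays of $x$ lose only a constant amount of value in total, however inaccurate the learner's model is. By (a), $K$ episodes contain at most $K/\kappa_x$ plays on average. Estimation errors therefore matter during only $O(\log K)$ doublings of the sample count, whatever the size of $\kappa_x$. The learner never needs to know $\kappa_x$.

## 3. Optimistic value functions

To apply Lemma 1, we need estimates that are superharmonic for the true MDP. We construct them within a *phase*, which has an index $j\ge1$ and an integer *patience* $H\ge1$. The patience is a guess for $1/p_{\min}$. Set

$$
M=2^j,\qquad L=10j,\qquad \bar N=HLM^6,\qquad \beta(v)=3\sqrt{Lv}+4L+v/M^3 .
$$

The phase has $M$ episodes. It records the first $\bar N$ plays of each pair. A pair is *open* until its record is full, and *closed* afterwards.

Add a fictitious absorbing state $\top$ and let $\mathcal S^+=\mathcal S\cup\{\top\}$. The learner maintains a function $V:\mathcal S^+\to[0,1]$, defined below. Suppose $x=(s,a)$ has recorded successors $y_1,\dots,y_N$. We associate with $x$ the following $n+2$ sequences of functions $f_i:\mathcal S^+\to[-1,1]$.

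- *Count tests:* for each $z\in\mathcal S$, the indicator of $\{z\}$.
- *Novelty test:* the indicator of $\mathcal S^+\setminus\{y_1,\dots,y_{i-1}\}$.
- *Value test:* $V(\cdot)-V(s)$, for the function $V$ in use when $x$ was played for the $i$-th time.

The confidence set $\mathcal C_x$ consists of the distributions $q$ on $\mathcal S^+$ that satisfy

$$
\Big|\sum_{i\le N'}\big(q\cdot f_i-f_i(y_i)\big)\Big|\le\beta\Big(\sum_{i\le N'}f_i(y_i)^2\Big)
\tag{1}
$$

for every test and every $N'\le N$. If $x$ is closed, we also require $q$ to be supported on the recorded successors. If no distribution qualifies, $\mathcal C_x$ contains only the point mass at $s$.

A *certified component* is a set of closed pairs that forms an accepting end component of the graph of recorded transitions. Let $G$ consist of $\top$ and the states of all certified components.

The *optimistic MDP* lets a controller at $s$ choose both a pair $x=(s,a)$ and a distribution $q\in\mathcal C_x$. Each $\mathcal C_x$ is a polytope, so this is equivalent to a finite MDP. We define $V$ as its maximal probability of reaching $G$. Let $\pi$ be a deterministic memoryless policy that attains $V$ from every state.

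The learner can compute $G,V,\pi$ without knowing $\mathcal S$. Unvisited states have value one, and moving probability from an unvisited state to $\top$ preserves (1).

> **Algorithm 1: Phase$(j,H)$**
>
> Start with empty records and compute $G,V,\pi$. Then run $M$ episodes as follows.
>
> 1. Set $s\leftarrow s_0$.
> 2. While $s\notin G$ and $V(s)>0$:
>    - Play the pair $x$ that $\pi$ selects at $s$, and observe its successor $s'$.
>    - If $x$ is open, record the play and recompute $\mathcal C_x,G,V,\pi$.
>    - Set $s\leftarrow s'$.
> 3. If $s\in G$, declare a *success* and select a certified component containing $s$.

We first check that episodes end, even when the patience is too small or the confidence sets are wrong.

**Lemma 3 (Termination).** *The expected number of steps in a phase is at most $(m\bar N+M)\,n\,p_{\min}^{-n}$.*

*Proof.* While an episode continues, the current state has positive value. In the optimistic MDP, $\pi$ therefore has a simple path of positive probability to $G$, of length at most $n$. Every transition on this path that uses a closed pair has been recorded, so its true probability is at least $p_{\min}$. Playing closed pairs does not change $\pi$. Hence, with probability at least $p_{\min}^n$, within $n$ steps the learner plays an open pair or the episode ends. These events occur at most $m\bar N+M$ times. ∎

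Call a phase *adequate* if $M\ge\Gamma$ and $H\ge1/p_{\min}$. Let $N_x$ count all plays of $x$ so far in the phase, recorded or not. Call the data *typical* if, for every $x$, the true distribution $P_x$ satisfies all inequalities (1) strictly and $\kappa_xN_x\le M^3$.

**Lemma 4 (Concentration).** *In an adequate phase, the data remain typical throughout with probability at least $1-2/M$. On typical data, $P_x\in\mathcal C_x$ for every $x$, and every successor of a closed pair is recorded. Moreover, let $x$ have $N\ge1$ recorded plays, and let $U\subseteq\mathcal S^+$ be the complement of its recorded successors. Then, for all $q\in\mathcal C_x$ and $z\in\mathcal S$,*

$$
|q(z)-P_x(z)|\lesssim\sqrt{\frac{LP_x(z)}N}+\frac LN+\frac{P_x(z)}{M^3},
\qquad
q(U)+P_x(U)\lesssim\frac{\Gamma_xL}N .
\tag{2}
$$

*Proof.* We use linear time-uniform boundaries (see Howard et al., 2020). Each $f_i$ is determined before $y_i$ is drawn. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, the process

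$$
\exp\sum_{i\le N}\Big(\pm\theta\big(f_i(y_i)-P_x\cdot f_i\big)-\theta^2f_i(y_i)^2\Big)
$$

is a nonnegative supermartingale for either sign and each $\theta\in\{2^{-1},\dots,2^{-3j}\}$. By Ville's inequality, it ever reaches $e^L$ with probability at most $e^{-L}$. There are $6jm(n+2)\le6M^3$ such processes, and $6M^3e^{-L}\le1/M$.

If none reaches $e^L$, the left side of (1) at $q=P_x$ is less than $\theta v+L/\theta$ for every $\theta$ in the grid, where $v=\sum_{i\le N'} f_i(y_i)^2$. Round $\sqrt{L/v}$ down to the grid, or use the nearest endpoint if it lies outside the grid's range. This choice gives $\theta v+L/\theta\le\beta(v)$.

Lemma 1(a) gives $\kappa_x\mathbb EN_x\le M$ at the end of the phase. By Markov's inequality, some $\kappa_xN_x$ exceeds $M^3$ with probability at most $m/M^2\le1/M$. This proves the first claim.

Now suppose the data are typical. If a successor $z$ of a closed pair were unrecorded, its count test would give $\bar NP_x(z)<\beta(0)=4L$. Adequacy gives $\bar NP_x(z)\ge LM^6$, a contradiction. Thus $P_x\in\mathcal C_x$ for every $x$.

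Let $k$ be the recorded count of $z$. Since $\beta(k)\le k/2+10L$, the count test gives $k\le2NP_x(z)+20L$. Substituting this into $N|q(z)-P_x(z)|\le2\beta(k)$ proves the first part of (2). For the novelty test, $f_i=1$ on $U$ and $\sum_i f_i(y_i)\le\Gamma_x$. Hence $Nq(U)\le\Gamma_x+\beta(\Gamma_x)$, and the same holds for $P_x$. ∎

**Lemma 5 (Optimism).** *In an adequate phase, as long as the data are typical:*

*(a) every certified component is an accepting end component of the true MDP;*

*(b) $V$ is superharmonic and $V\ge V^*$;*

*(c) no update increases $V$ at any state.*

*Proof.* Part (a) holds because closed pairs have all their successors recorded. Superharmonicity follows from $P_x\in\mathcal C_x$.

To prove $V\ge V^*$, we show that $V=1$ on each accepting end component $X$. If all pairs of $X$ are closed, then $X$ is certified. Otherwise, take an open pair $x\in X$. A superharmonic function is constant on an end component, because its minimum there propagates to all successors. Call this constant $c$. The finitely many inequalities (1) are strict at $P_x$, so $(1-\lambda)P_x+\lambda\delta_\top\in\mathcal C_x$ for some $\lambda>0$. Then $c\ge(1-\lambda)c+\lambda$, which forces $c=1$.

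For (c), an update only shrinks the confidence sets. By (a) and (b), the old function equals one on the new target set. It therefore satisfies the system of which the new function is the least solution. ∎

## 4. Patient reinforcement learning

We now bound the number of episodes in a phase in terms of the number of successes. Both main results follow from this inequality.

**Theorem 6 (Episodes and successes).** *Consider an adequate phase. Let $T$ be a stopping time, counted in steps, that is no later than the last step of the phase or the first step after which the data are atypical. Let $R$ count the episodes that contain one of the steps $1,\dots,T$. Let $W$ count the successes that occur strictly before step $T$. Then*

$$
p^*\,\mathbb ER-\mathbb EW\ \lesssim\ \sqrt{mL^3\,\mathbb EW}+\Gamma L^3 .
$$

*Proof.* At step $t$, let $s_t$ be the state, $x_t$ the pair, $s'_t$ its successor, and $V_t$ the function used to choose $x_t$. Write $\mathbb E_t$ for conditional expectation just before $s'_t$ is drawn. Lemmas 4 and 5 apply at every $t\le T$. Define

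$$
\Delta_t=V_t(s'_t)-V_t(s_t),\qquad \Delta^*_t=V^*(s'_t)-V^*(s_t),\qquad d_t=-\mathbb E_t\Delta_t\ge0,
$$

$$
B=\mathbb E\sum_{t\le T}d_t,\qquad Q=\mathbb E\sum_{t\le T}\Delta_t^2,\qquad Z=\mathbb E\sum_{t\le T}(\Delta_t-\Delta_t^*)^2 .
$$

These expectations are finite by Lemma 3.

*Step 1: telescoping.* Let $F_t$ be one of $V_t$, $V_t^2$ and $(V_t-V^*)^2$, and set $F_{T+1}=F_T$. In each case $F_t$ takes values in $[0,1]$ and is nonincreasing in $t$. Hence $\sum_{t\le T}(F_t(s'_t)-F_{t+1}(s'_t))\le n$, and

$$
\sum_{t\le T}\big(F_t(s'_t)-F_t(s_t)\big)\le n+\sum_{\text{episodes}}\big(F^{\rm end}-F^{\rm start}\big).
\tag{3}
$$

Here $F^{\rm start}=F_t(s_0)$ at the first step of the episode, and $F^{\rm end}=F_{t+1}(s'_t)$ at its last step up to $T$.

An episode that ends before step $T$ ends with $V=V^*=1$ if it succeeds, and with $V=V^*=0$ otherwise. The final episode has $F^{\rm end}\le1$. Every episode starts with $V\ge p^*$. Taking expectations in (3) for the three choices of $F_t$ gives

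$$
p^*\mathbb ER\le\mathbb EW+n+1+B,\qquad
Q\le\mathbb EW+n+1+2B,\qquad
Z\le n+1+2B .
\tag{4}
$$

For the second inequality, the increment in (3) is $\Delta_t^2+2V_t(s_t)\Delta_t$, and its last term has conditional mean at least $-2d_t$. The third follows in the same way, since $\mathbb E_t(\Delta_t-\Delta_t^*)\ge-d_t$ by superharmonicity of $V^*$.

*Step 2: the loss at one pair.* Fix $x=(s,a)$ and write $P=P_x$, $\kappa=\kappa_x$ and $\|f\|=(P\cdot f^2)^{1/2}$. Let $t_1<t_2<\cdots$ be the steps up to $T$ at which $x$ is played. Put

$$
f_i=V_{t_i}(\cdot)-V_{t_i}(s),\qquad f^*=V^*(\cdot)-V^*(s),
$$

$$
v_x=\sum_i\Delta_{t_i}^2,\qquad u_x=\sum_i\|f_i-f^*\|^2 .
$$

Lemma 1(b) gives $P\cdot|f_i|\le2\kappa$ for every $i$.

Consider play number $N+1$, and let $q\in\mathcal C_x$ be the distribution that $\pi$ selects. Since $s\notin G$ and $\pi$ attains $V$, we have $q\cdot f_{N+1}=0$. Therefore

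$$
d_{t_{N+1}}=-P\cdot f_{N+1}=(q-P)\cdot f_{N+1}.
$$

If $\kappa=0$, this is zero. Otherwise typicality gives $N\le M^3/\kappa$, and we distinguish three ranges.

*(i) $N<1/\kappa$.* Each play contributes at most $2\kappa$, for a total of at most $2\kappa\lceil1/\kappa\rceil\le4$.

*(ii) $N\ge\bar N$.* Both $q$ and $P$ are supported on the true successors of $x$. Each such successor has $L/\bar N\le P(z)/M^6$, so (2) gives $|q(z)-P(z)|\lesssim P(z)/M^3$. Each play contributes $O(\kappa/M^3)$, for a total of $O(1)$.

*(iii) $1/\kappa\le N<\bar N$.* Write $f_{N+1}=\bar f_N+g_N$, where $\bar f_N=\frac1N\sum_{i\le N}f_i$. Both $q$ and $P$ pass the value test, so

$$
(q-P)\cdot\bar f_N\le2\beta(v_x)/N .
$$

We also have $|g_N|\le2$ and $P\cdot|g_N|\le4\kappa$. Apply the first part of (2) to the at most $\Gamma_x$ recorded successors, and the second part to their complement. Cauchy–Schwarz gives

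$$
(q-P)\cdot g_N\lesssim\sqrt{\frac{\Gamma_xL}N}\,\|g_N\|+\frac{\Gamma_xL}N+\frac\kappa{M^3}.
$$

Throughout this range $1/\kappa\le N\le M^3/\kappa$. Consequently,

$$
\sum_N\frac1N\le1+3\ln M\le L,
\tag{5}
$$

whatever the value of $\kappa$.

To sum the norms, let $a_i=\|f_i-f^*\|$. Then $\|g_N\|\le a_{N+1}+\frac1N\sum_{i\le N}a_i$. Hardy's inequality states that $\sum_N(\frac1N\sum_{i\le N}a_i)^2\le4\sum_ia_i^2$, so $\sum_N\|g_N\|^2\le9u_x$. Using (5) and Cauchy–Schwarz, and adding the three ranges, we obtain

$$
\sum_id_{t_i}\lesssim\Gamma_xL^2+\sqrt{L^3v_x}+\sqrt{\Gamma_xL^2u_x}+\frac{Lv_x}{M^3}.
\tag{6}
$$

*Step 3: summing over pairs.* We have $\mathbb E\sum_xv_x=Q$ and $\mathbb E\sum_xu_x=Z$. The two parts of Lemma 1 also give

$$
Q\le\mathbb E\sum_{t\le T}|\Delta_t|\le2\sum_x\kappa_x\mathbb EN_x\le2mM\le M^3 .
$$

Sum (6) over $x$, take expectations, and apply Cauchy–Schwarz. This yields

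$$
B\lesssim\Gamma L^2+\sqrt{mL^3Q}+\sqrt{\Gamma L^2Z}.
$$

Substituting the last two inequalities of (4), and using $n\le m\le\Gamma$, we get

$$
B\lesssim\Gamma L^3+\sqrt{mL^3\,\mathbb EW}+\sqrt{\Gamma L^3B}.
$$

Since $B$ is finite, it follows that $B\lesssim\Gamma L^3+\sqrt{mL^3\,\mathbb EW}$. The first inequality of (4) completes the proof. ∎

It remains to remove the assumption of adequacy. We run phases of increasing size and patience.

> **Algorithm 2: Patient learner**
>
> **Input:** an unbounded nondecreasing function $\alpha:[1,\infty)\to[0,\infty)$.
>
> For $j=1,2,\dots$, choose an integer $H_j$ with $\alpha(H_j)\ge2^{j+3}$ and run Phase$(j,H_j)$.
>
> The policy $\sigma_k$ acts as Algorithm 1 does during the $k$-th episode overall. After a success with component $X$, it chooses uniformly among the actions of $X$ at the current state, for as long as the run stays in the states of $X$. Otherwise it continues arbitrarily.
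>
> *Episodic protocol:* stop when the episode of Algorithm 1 ends.
>
> *Restart protocol:* restart when an episode ends without success, or when the run leaves the selected component. Steps taken after a success are not recorded.

Call a success *genuine* if the selected component is an accepting end component of the true MDP. Uniform play then remains in it forever and wins almost surely.

**Theorem 7 (Regret).** *There is an absolute constant $C$ such that, for every MDP, objective and $K\ge2$, Algorithm 2 satisfies*

$$
\mathrm{Reg}(K)\le C\sqrt{p^*mK\log^3K}+C\,\Gamma\log^4K+\alpha(1/p_{\min}).
$$

*Proof.* If $H_j<1/p_{\min}$, then $2^{j+3}\le\alpha(1/p_{\min})$. Such phases contain at most $\alpha(1/p_{\min})$ episodes in total. Phases with $2^j<\Gamma$ contain at most $2\Gamma$ episodes. Each episode has regret at most one.

Now consider the first $k\le M$ episodes of an adequate phase. Stop at the end of episode $k$ or when the data become atypical, whichever comes first. On typical data every episode has at least one step, because $V(s_0)\ge p^*>0$ and $s_0$ lies in no end component. Lemma 4 therefore gives $\mathbb ER\ge k(1-2/M)\ge k-2$.

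The successes counted by $W$ are genuine by Lemma 5(a). The winning probability of an episode's policy is at least the conditional probability that the episode ends in a genuine success. The regret of these $k$ episodes is thus at most $p^*k-\mathbb EW$. If this quantity is positive, then $\mathbb EW<p^*k$, and Theorem 6 bounds it by

$$
O\big(\sqrt{p^*mkL^3}+\Gamma L^3\big).
$$

The phases that meet the first $K$ episodes have $2^j\le K+1$. Summing over them proves the claim. ∎

**Theorem 8 (Almost sure enforcement).** *In the restart protocol, Algorithm 2 enforces the objective whenever $p^*>0$. For an absolute constant $C$, its expected number of restarts is at most*

$$
C\,\frac{\Gamma}{p^*}\log^3\frac{2\Gamma}{p^*}+\alpha(1/p_{\min}).
$$

*Proof.* We first show that a run that is never restarted wins almost surely. By Lemma 3, such a run reaches a certified component $X$, and it then stays in the states of $X$. At each state visited infinitely often, every action of $X$ is almost surely played infinitely often. Every recorded successor of these pairs has positive true probability, so it too is visited infinitely often. The recorded graph of $X$ is strongly connected. Hence the states visited infinitely often are exactly those of $X$, and the run wins.

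No restart follows a genuine success, and unrecorded steps after other successes do not affect later episodes. It therefore suffices to bound the expected index of the first genuine success in the episodic protocol.

In an adequate phase, apply Theorem 6, stopping at the first success, the first atypical step, or the end of the phase. Then $W=0$, so $\mathbb ER\lesssim\Gamma L^3/p^*$. If the phase has no genuine success, either its data become atypical or $R=M$. By Lemma 4 and Markov's inequality, this has probability at most

$$
\frac2M+O\Big(\frac{\Gamma\log^3M}{p^*M}\Big).
$$

For a suitable constant $C'$, this is at most $1/4$ whenever $M\ge M_0:=C'(\Gamma/p^*)\log^3(2\Gamma/p^*)$, and $M_0\ge\Gamma$.

Let $j_1$ be the first index from which every phase has $2^j\ge M_0$ and $H_j\ge1/p_{\min}$. By minimality, $2^{j_1}\le\max\{2M_0,\ \alpha(1/p_{\min})/4\}$. Phases start from empty records and are independent. The expected index of the first genuine success is therefore at most

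$$
2^{j_1}+\sum_{i\ge0}2^{j_1+i}4^{-i}=3\cdot2^{j_1}.
$$

This gives the bound, and shows that the number of restarts is almost surely finite. ∎

**Remark 9 (Known $p_{\min}$).** Given any positive $\underline p\le p_{\min}$, take $H_j=\lceil1/\underline p\rceil$. The same proofs give both theorems without the term $\alpha(1/p_{\min})$. A policy drawn uniformly from $\sigma_1,\dots,\sigma_K$ then has expected suboptimality at most $\varepsilon$ after $K=\tilde O(m/\varepsilon^2+\Gamma/\varepsilon)$ episodes. This number depends on neither $\underline p$ nor $p_{\min}$.

## 5. Hard instances

Simple reachability problems show that the main terms are necessary. In each example, a run wins exactly when it reaches an absorbing goal state.

**Theorem 10 (Dependence on size).** *Let $A\ge2$. Both statements hold even if a lower bound on $p_{\min}$ is given.*

*(a) For every episodic learner and $K\ge A$, some MDP with $m=A+2$ has $\mathrm{Reg}(K)\gtrsim\sqrt{mK}$.*

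*(b) For every enforcing learner and $p\in(0,1]$, some MDP with $p^*=p$ and $\Gamma\le A+3$ requires at least $\frac12\lfloor A/(2p)\rfloor$ restarts in expectation.*

*Proof.* Let $s_0$ have $A$ actions, each leading either to the goal or to an absorbing losing state. An episode is then one round of a Bernoulli bandit. For $K\ge A$, every bandit algorithm has expected regret $\Omega(\sqrt{AK})$ on some member of a fixed finite family of such instances (Auer et al., 2002, proof of Theorem 5.1). This proves (a).

For (b), choose one action uniformly at random to reach the goal with probability $p$, and let all other actions lose. Couple this MDP with the one in which every action loses. Their histories agree until the goal is reached, so the first $k$ attempts reach it with probability at most $kp/A$. Take $k=\lfloor A/(2p)\rfloor$. For some choice of the good action, at least $k$ restarts are needed with probability at least $1/2$. ∎

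The last result adapts the rare-transition argument of Yang et al. (2022) to the number of episodes.

**Theorem 11 (Dependence on $p_{\min}$).** *Consider a learner that is given no lower bound on $p_{\min}$, and let $K\ge1$. If the learner is episodic, some four-state MDP with $p^*=1$ has $\mathrm{Reg}(K)\ge K/4$. If it is enforcing, some such MDP requires at least $K/2$ restarts in expectation.*

*Proof.* At $s_0$, action $i\in\{1,2\}$ leads to a waiting state $w_i$ with a single action. In the MDP $\mathcal M_{i,\varepsilon}$, state $w_i$ moves to the goal with probability $\varepsilon$ and otherwise stays. The other waiting state is absorbing. Thus $p^*=1$. In the auxiliary MDP $\mathcal M_0$, both waiting states are absorbing.

In $\mathcal M_0$, the learner almost surely ends every attempt. Otherwise, with positive probability, it would stay forever at some $w_i$ after some finite history. That history also has positive probability in $\mathcal M_{3-i,1/2}$, where $w_i$ is still absorbing. The learner would then have an infinite episode, or a losing final run, with positive probability.

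We can therefore choose $t$ so that, in $\mathcal M_0$, the first $K$ attempts end within $t$ steps with probability at least $3/4$. Set $\varepsilon=1/(4t)$. Couple $\mathcal M_0$, $\mathcal M_{1,\varepsilon}$ and $\mathcal M_{2,\varepsilon}$, using the same learner randomness and one common coin of bias $\varepsilon$ at each step. With probability at least $1/2$, the three histories agree through $K$ completed attempts.

On this event an enforcing learner makes at least $K$ restarts. For an episodic learner, the values of each $\sigma_k$ in the two winnable MDPs sum to one, so the two regrets sum to $K$. Regret is always nonnegative, and hence one of the two expectations is at least $K/4$. ∎

## 6. Conclusions

We showed that an ω-regular objective can be learned at the same leading rate per episode as a bandit with one arm for each state-action pair. It can be enforced almost surely with a number of restarts nearly linear in $\Gamma/p^*$. An unknown $p_{\min}$ costs an additive term that can grow arbitrarily slowly but cannot be bounded.

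The guarantees hold in expectation, use history-dependent policies, and refer to the product with a deterministic automaton. They do not make episodes short: the bound on steps in Lemma 3 is exponential in the number of states. Whether $\Gamma$ can be replaced by $m$ in dense MDPs remains open.
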